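# The optimal superlinear rate of projection methods for constrained systems of equations under an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we determine how many projections are needed to solve a monotone system of $n$ equations over an arbitrary closed convex set when an error bound holds at feasible points only. A new projection method is presented which converges globally for every solvable continuous monotone system. If the error bound holds and the Jacobian is Lipschitz continuous near the limit, it reaches the residual $\varepsilon$ with $O(\ln\ln(1/\varepsilon))$ Jacobian evaluations and $O(\sqrt{n\ln(1/\varepsilon)})$ projections, after a problem-dependent initial phase. For normalized affine systems with $n\ge5$, error bound constant $\kappa\ge2$ and $\ln(1/\varepsilon)\ge n\ln n\,\ln(n\kappa)$, we show that $\Theta(\sqrt{n\ln(1/\varepsilon)}+n\ln\kappa)$ projections are necessary and sufficient. The lower bound covers randomized methods and projections onto hyperplane sections of the set. For $n\ge5$, no Hölderian error bound with exponent less than one guarantees superlinear convergence in the number of projections.

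**Keywords** Projection method · Constrained system of nonlinear equations · Error bound · Superlinear convergence · Oracle complexity

**Mathematics Subject Classifications** 90C30 · 65H10 · 90C60

## 1 Introduction

Given a continuous mapping $F:R^n\to R^n$ and a nonempty closed convex set $C\subseteq R^n$, we are concerned with the system

$$F(x)=0,\qquad x\in C, \tag{1.1}$$

whose solution set is denoted by $S$. The set $C$ is supposed to be available only through projections. The natural regularity condition for (1.1) is the *constrained error bound*

$$\operatorname{dist}(x,S)\le\kappa\|F(x)\|\quad\text{for all }x\in C\text{ near a solution }x^*. \tag{1.2}$$

Under (1.2), the constrained Levenberg–Marquardt method for smooth systems converges quadratically [8]. However, each of its steps minimizes a general convex quadratic function over $C$, which is a much stronger operation than a projection. Recent proximal Newton methods [9] rely on subproblems of a similar kind. For the projected Levenberg–Marquardt method, which avoids them, the known rate under a constrained error bound is linear [2].

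For monotone $F$, the hyperplane projection method of Solodov and Svaiter [12] (see also [16]) was carried over to (1.1) by Wang, Wang and Xu [15]. Wang and Wang [14] then proposed projecting onto the intersection of $C$ with the separating hyperplane, and observed that this amounts to projecting onto $C$ after a longer step. They obtained the order $3/2$. Their analysis requires the error bound at *all* points near $x^*$, feasible or not. Every zero of $F$ near $x^*$ then belongs to $C$, so the constraint is locally redundant.

When the constraint does matter, the best possible rate is unclear even for affine $F$. In that case (1.1) is a convex feasibility problem and (1.2) is linear regularity. Alternating projections converge linearly [1], and so do cutting plane methods [6,10]. Pang [11] obtained multi-step superlinear convergence, without an explicit rate, by accumulating supporting half-spaces. Charisopoulos and Davis [4] obtained superlinear convergence for sharp semismooth problems. Their rate depends on a semismoothness modulus, for which general convex sets admit no common bound.

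In this paper, we find the best rate with no assumption on the shape of $C$. The results are the following.

1. For $m$ affine equations with a matrix of norm at most one and (1.2) valid on $C$, the residual can be reduced by the factor $\varepsilon$ with $O(\sqrt{m\ln(1/\varepsilon)}+m\ln(2m\kappa))$ projections (Theorem 4.1).
2. For solvable monotone systems, there is a globally convergent method that needs no problem constants. If (1.2) holds and $F'$ is Lipschitz continuous near its limit, its iterates have any prescribed order below two. Its residual after $N$ projections is then at most $\exp(-cN^2/n)$ for large $N$, with an absolute constant $c>0$ (Theorems 3.1 and 4.2).
3. For $n\ge5$, no projection method improves the exponent $N^2/n$ by more than an absolute factor on all such problems. Under a Hölderian error bound, superlinear convergence in $N$ cannot be guaranteed at all (Theorem 5.1 and Corollary 5.1).

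To our knowledge, neither a superlinear bound that is uniform over all convex sets nor the lower bound was known. Only projections and evaluations are counted, and exact arithmetic is assumed.

Our method takes the long step of [14] much further. The direction of the step is chosen from a polytope of multipliers which *remains valid when the residual shrinks*. The cost of locating a good direction is therefore paid once for many orders of magnitude. Recombining feasible points by a linear program goes back to Dantzig and Wolfe [5], and cutting planes in a polar space are classical [6]. The lower bound uses a tree of instances in the manner of Nemirovsky and Yudin [10].

The paper is organized as follows. Section 2 contains three auxiliary lemmas. The method and its global convergence are given in Sect. 3, and its rate is established in Sect. 4. Section 5 proves that this rate is optimal.

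## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $N(x,\delta)$ for a closed ball, and $t_+=\max\{t,0\}$. The projection $P_C$ is nonexpansive and satisfies

$$\langle z-P_C[z],\,s-P_C[z]\rangle\le0\qquad\forall\,z\in R^n,\ s\in C. \tag{2.1}$$

**Lemma 2.1** *Let $u,s\in C$, $v\in R^n$ and $p=P_C[u+v]$. Then $\|p-u\|\le\|v\|$ and $\langle v,p-s\rangle\ge-\frac14\|u-s\|^2$.*

*Proof* The first inequality is nonexpansiveness. By (2.1),

$$\langle v,p-s\rangle\ge\langle p-u,p-s\rangle=\|p-\tfrac12(u+s)\|^2-\tfrac14\|u-s\|^2.\qquad\square$$

A point $w$ of a convex body $W\subset R^m$ is called *central* if every half-space with $w$ on its boundary contains at most $2/3$ of the volume of $W$. By Grünbaum's theorem [7], the centroid has this property with $1-1/e$ in place of $2/3$. Hence the centroid is central.

**Lemma 2.2** *Let $w$ be a central point of $W$, and suppose that the range of $\langle y,\cdot\rangle$ on $W$ has length at least $24m$. Then*

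$$\operatorname{vol}\{w'\in W\mid\langle y,w'\rangle\le\langle y,w\rangle+2\}\le\tfrac34\operatorname{vol}W.$$

*Proof* Let $l$ be the length of the range, and let $\varphi$ be the density of $\langle y,w'\rangle$ for $w'$ uniform in $W$. Join the section $\{w'\in W\mid\langle y,w'\rangle=t\}$ to a minimizer and to a maximizer of $\langle y,\cdot\rangle$. The two resulting cones occupy the fraction $\varphi(t)l/m$ of $W$, so $\varphi(t)\le m/l\le1/24$. The fraction in question is thus at most $2/3+2/24=3/4$. □

By a *line query* we mean the operation which returns the whole restriction of $P_C$ to a chosen line. The next lemma shows that one line query also provides the projection used in [14].

**Lemma 2.3** *Let $H=\{x\mid\langle v,x\rangle=\eta\}$ with $v\neq0$. The curve $p(\alpha)=P_C[z-\alpha v]$, $\alpha\in R$, determines whether $C\cap H$ is empty. If it is not, the curve determines $P_{C\cap H}[z]$.*

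*Proof* The point $p(\alpha)$ minimizes $\frac12\|x-z\|^2+\alpha(\langle v,x\rangle-\eta)$ over $C$. Hence, if $p(\alpha)\in H$ for some $\alpha$, it equals $P_{C\cap H}[z]$.

Otherwise $\langle v,p(\alpha)\rangle-\eta$ has a constant sign, say positive. If $\bar p=P_{C\cap H}[z]$ exists, then

$$\tfrac12\|p(\alpha)-z\|^2+\alpha(\langle v,p(\alpha)\rangle-\eta)\le\tfrac12\|\bar p-z\|^2.$$

As $\alpha\to+\infty$, the curve is therefore bounded, and its cluster points lie in $C\cap H$ no farther from $z$ than $\bar p$. So $p(\alpha)\to\bar p$. If $C\cap H$ is empty, the curve cannot converge to a point of $H$. □

## 3 Algorithm and convergence analysis

We begin with a procedure for an affine mapping $\ell(x)=Ax-b$, where $A\in R^{m\times n}$.

**Procedure 3.1**

**Step 0.** Take $u^0\in C$, $\theta\ge24m$ and $0<\varepsilon<r^0:=\|\ell(u^0)\|$. Set $u:=u^0$ and $W:=[-\theta^2,\theta^2]^m$, start an empty list of triples $(p_i,r_i,y_i)$, and let

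$$T:=\Big\lceil\frac{\ln(r^0/\varepsilon)}{\ln\theta}\Big\rceil+\lfloor35m\ln\theta\rfloor. \tag{3.1}$$

**Step 1.** Let $r=\|\ell(u)\|$. If $r\le\varepsilon$, or if $T$ projections have been made, return $u$. Otherwise take a central point $w$ of $W$ and compute

$$p=P_C[u+\theta^2rA^\top w],\qquad y=\ell(p)/r. \tag{3.2}$$

**Step 2.** With the sums running over the list, solve the linear program

$$\min_{\tau\ge0}\ \sum_i\tau_i+\theta^2\Big\|y+\sum_i\tau_iy_i\Big\|_1. \tag{3.3}$$

**Step 3.** If the optimal value is at most $\theta$, use a minimizer $\tau$ to make the *serious step*

$$u:=\frac{p/r+\sum_i\tau_ip_i/r_i}{1/r+\sum_i\tau_i/r_i}. \tag{3.4}$$

Otherwise make a *null step*: append $(p,r,y)$ to the list and set $W:=\{w'\in W\mid\langle y,w'\rangle\le1\}$. Go to Step 1.

The method for (1.1) applies this procedure to linearizations of $F$.

**Algorithm 3.1**

**Step 0.** Choose $x^0\in C$ and $\nu\in[\frac12,1)$. Set $\Delta_0:=1$ and $k:=0$.

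**Step 1.** Let $f_k=\|F(x^k)\|$. If $f_k=0$, stop. If $f_k\ge1$, go to Step 3. Otherwise choose $G_k\in R^{n\times n}$, and let $\bar x^k$ be the output of Procedure 3.1 for

$$\ell(x)=F(x^k)+G_k(x-x^k),\quad u^0=x^k,\quad\varepsilon=f_k^{1+\nu},\quad\theta=\max\big\{24n,\ e^{\sqrt{\ln(1/f_k)/n}}\big\}.$$

**Step 2.** If

$$\|\bar x^k-x^k\|\le\Delta_k^{1/2}\quad\text{and}\quad\|F(\bar x^k)\|\le\Delta_k/2, \tag{3.5}$$

set $x^{k+1}:=\bar x^k$, $\Delta_{k+1}:=\Delta_k/2$, $k:=k+1$, and go to Step 1.

**Step 3.** Find the largest $t_k\in\{1,\frac12,\frac14,\dots\}$ such that $z^k=x^k-t_kF(x^k)$ satisfies $\langle F(z^k),F(x^k)\rangle\ge f_k^2/2$. Compute

$$x^{k+1}=P_C\Big[x^k-\frac{\langle F(z^k),x^k-z^k\rangle}{\|F(z^k)\|^2}F(z^k)\Big].$$

Set $\Delta_{k+1}:=\Delta_k$, $k:=k+1$, and go to Step 1.

*Remark 3.1*

(1) The point (3.4) is a convex combination of points of $C$, so all iterates are feasible. The procedure always terminates, and the search in Step 3 is finite by continuity.

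(2) Neither $W$ nor the list is reset after a serious step. This is the source of the superlinear rate.

(3) The program (3.3) and the point $w$ require no access to $C$. With centroids the method is deterministic. A central point can also be found with high probability in polynomial time by sampling [3].

(4) Step 3 is the hyperplane step of [12,15]. Safeguards similar to (3.5) are used, for example, in [13].

The following assumptions are made for global convergence.

**Assumption:**

(A1) $S$ is nonempty;

(A2) $F$ is continuous and monotone, i.e., $\langle F(x)-F(z),x-z\rangle\ge0$ for all $x,z\in R^n$.

If Algorithm 3.1 stops, it has found a solution. So we suppose from now on that it generates an infinite sequence.

**Theorem 3.1** *Suppose that (A1) and (A2) hold. Then, for any choice of the matrices $G_k$, the sequence $\{x^k\}$ converges to a solution of (1.1).*

*Proof* Let $s\in S$. At an iteration using Step 3, monotonicity gives

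$$\langle F(z^k),x^k-s\rangle\ge\langle F(z^k),x^k-z^k\rangle\ge t_kf_k^2/2.$$

By nonexpansiveness,

$$\|x^{k+1}-s\|^2\le\|x^k-s\|^2-\frac{t_k^2f_k^4}{4\|F(z^k)\|^2}. \tag{3.6}$$

The steps accepted in Step 2 have total length at most $\sum_{j\ge0}2^{-j/2}<\infty$. Hence $\{\|x^k-s\|\}$ converges for every $s\in S$. In particular, the points $x^k$, $z^k$ and $F(z^k)$ are bounded.

We claim that $\liminf f_k=0$. This follows from (3.5) if Step 2 succeeds infinitely often. Otherwise (3.6) holds for all large $k$, so that $t_kf_k^2\to0$. If $f_k$ were bounded away from zero, uniform continuity of $F$ on bounded sets would keep $t_k$ away from zero as well, a contradiction.

Thus some cluster point $x^*$ belongs to $S$. Since $\{\|x^k-x^*\|\}$ converges, $x^k\to x^*$. □

## 4 Convergence rate

The upper bounds rest on the following property of Procedure 3.1.

**Lemma 4.1** *Let $\|A\|\le\theta$. Suppose that for every $u\in C\cap N(u^0,2\theta^6r^0)$ with $\varepsilon<\|\ell(u)\|\le r^0$ there is $s\in C$ such that*

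$$\|s-u\|\le\theta\|\ell(u)\|,\qquad\|\ell(s)\|\le\theta^{-3}\|\ell(u)\|. \tag{4.1}$$

*Then Procedure 3.1 returns a point $u\in C\cap N(u^0,2\theta^6r^0)$ with $\|\ell(u)\|\le\varepsilon$.*

*Proof* First consider a serious step. Since $\ell$ is affine, the new point $u^+$ satisfies

$$\|\ell(u^+)\|=\frac{\|y+\sum_i\tau_iy_i\|}{1/r+\sum_i\tau_i/r_i}\le\frac r\theta. \tag{4.2}$$

Next, $\|w\|\le\sqrt m\,\theta^2\le\theta^3$. So Lemma 2.1 gives, at every step,

$$\|p-u\|\le\theta^6r,\qquad\|y\|_1\le\sqrt m\,(1+\theta^7)\le\theta^8. \tag{4.3}$$

After $j$ serious steps we have $r\le\theta^{-j}r^0$, and each new $u$ is a convex combination of the points $p$ computed so far. By induction, all points computed up to the next serious step lie within $\theta^6r^0\sum_{i=0}^j\theta^{-i}$ of $u^0$. Hence all points remain in $N(u^0,2\theta^6r^0)$, and (4.1) is available whenever (3.2) is computed.

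Apply Lemma 2.1 with $v=\theta^2rA^\top w$ and the point $s$ of (4.1). It gives $\theta^2r\langle w,\ell(p)-\ell(s)\rangle\ge-\theta^2r^2/4$, and therefore

$$\langle y,w\rangle\ge-\frac14-\frac{\|w\|\,\|\ell(s)\|}r\ge-\frac14-\frac{\sqrt m}\theta\ge-1. \tag{4.4}$$

Now consider a null step. Before it is made,

$$W=\{w'\mid\|w'\|_\infty\le\theta^2,\ \langle y_i,w'\rangle\le1\ \text{for all }i\}.$$

By linear programming duality, the optimal value of (3.3) equals $\max_{w'\in W}\langle-y,w'\rangle$. This value exceeds $\theta$ and $0\in W$, so the range of $\langle y,\cdot\rangle$ on $W$ is longer than $24m$. By (4.4), every point of the new polytope satisfies

$$\langle y,w'\rangle\le1\le\langle y,w\rangle+2.$$

Lemma 2.2 shows that the null step multiplies the volume of $W$ by at most $3/4$.

On the other hand, (4.3) implies that $W$ always contains $[-\theta^{-8},\theta^{-8}]^m$. Its volume is thus at least $\theta^{-10m}$ times the initial one. The number of null steps in the whole run is therefore at most

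$$\frac{10m\ln\theta}{\ln(4/3)}\le35m\ln\theta.$$

If all $T$ projections are made, then by (3.1) at least $\lceil\ln(r^0/\varepsilon)/\ln\theta\rceil$ steps are serious, and (4.2) gives $\|\ell(u)\|\le\varepsilon$. If fewer are made, the same inequality holds by the stopping rule. □

We can now state the result for affine systems.

**Theorem 4.1** *Let $\ell(x)=Ax-b$ with $A\in R^{m\times n}$ and $\|A\|\le1$, let $u^0\in C$, and let $0<\varepsilon<r^0=\|\ell(u^0)\|$. Suppose that $S=\{x\in C\mid\ell(x)=0\}$ is nonempty and that, for some $\kappa\ge1$,*

$$\operatorname{dist}(x,S)\le\kappa\|\ell(x)\|\qquad\forall\,x\in C\text{ with }\|\ell(x)\|\le r^0.$$

*Put $E=\ln(r^0/\varepsilon)$ and $\theta=\max\{24m,\kappa,e^{\sqrt{E/m}}\}$. Then Procedure 3.1 finds $u\in C$ with $\|\ell(u)\|\le\varepsilon$ using at most*

$$1+36\sqrt{mE}+35m\ln(24m\kappa)$$

*projections onto $C$.*

*Proof* A nearest point of $S$ satisfies (4.1), so Lemma 4.1 applies. In (3.1) we have $E/\ln\theta\le\sqrt{mE}$ and $m\ln\theta\le\sqrt{mE}+m\ln(24m\kappa)$. □

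*Remark 4.1* Let $C_1,C_2\subseteq R^n$ be intersecting closed convex sets such that $\operatorname{dist}(x,C_1\cap C_2)\le\kappa\operatorname{dist}(x,C_2)$ on $C_1$, where $\kappa\ge1$. Take $C=C_1\times C_2$ and $\ell(x_1,x_2)=(x_1-x_2)/\sqrt2$. By the triangle inequality, the error bound of Theorem 4.1 holds with constant $4\kappa$. Hence the gap $\|x_1-x_2\|$ can be reduced by the factor $\varepsilon$ with $O(\sqrt{n\ln(1/\varepsilon)}+n\ln(2n\kappa))$ projections onto each set.

We turn to nonlinear systems. Let $x^*$ be the limit given by Theorem 3.1.

**Assumption:**

(A3) There are $\delta,\kappa,L>0$ such that (1.2) holds on $C\cap N(x^*,\delta)$, the mapping $F$ has an $L$-Lipschitz Jacobian on $N(x^*,\delta)$, and $\|G_k-F'(x^k)\|\le Lf_k$ for all large $k$.

The last requirement is met by $G_k=F'(x^k)$. After enlarging $L$, it is also met by forward differences with increment $f_k$. The solution $x^*$ need not be isolated.

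**Lemma 4.2** *Suppose that (A1)–(A3) hold. Then for all large $k$, Step 1 uses at most $37\sqrt{n\ln(1/f_k)}$ projections, and*

$$\|\bar x^k-x^k\|\le f_k^{1/2},\qquad\|F(\bar x^k)\|\le2f_k^{1+\nu}.$$

*Proof* Write $f=f_k$, and let $\ell,\varepsilon,\theta$ be as in Step 1. As $k\to\infty$, we have $\theta\to\infty$, while $\theta^jf^\mu\to0$ for all fixed $j,\mu>0$. Hence, for large $k$,

$$x^k\in N(x^*,\delta/2),\qquad\theta=e^{\sqrt{\ln(1/f)/n}}\ge\max\{2\kappa,\|G_k\|\},$$

$$3\theta^6f\le\min\{f^{1/2},\delta/2\},\qquad8L\theta^{15}f^2\le\varepsilon.$$

For $x\in N(x^k,3\theta^6f)$, it follows that

$$\|F(x)-\ell(x)\|\le\tfrac L2\|x-x^k\|^2+Lf\|x-x^k\|\le8L\theta^{12}f^2\le\theta^{-3}\varepsilon. \tag{4.5}$$

Let $u\in C\cap N(x^k,2\theta^6f)$ satisfy $\varepsilon<\|\ell(u)\|\le f$, and let $s$ be a point of $S$ nearest to $u$. By (1.2) and (4.5),

$$\|s-u\|\le\kappa\|F(u)\|\le2\kappa\|\ell(u)\|\le\theta\|\ell(u)\|.$$

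In particular $s\in N(x^k,3\theta^6f)$. Since $F(s)=0$, (4.5) gives $\|\ell(s)\|\le\theta^{-3}\varepsilon$. Thus (4.1) holds, and the two asserted inequalities follow from Lemma 4.1 and (4.5).

Finally, (3.1) gives $T\le1+(\nu+35)\sqrt{n\ln(1/f)}\le37\sqrt{n\ln(1/f)}$. □

**Theorem 4.2** *Suppose that (A1)–(A3) hold. Then $\{f_k\}$ and $\{\operatorname{dist}(x^k,S)\}$ converge to zero with Q-order at least $1+\nu$. Moreover, there is a number $N_0$, independent of $\varepsilon\in(0,1)$, such that an iterate with $f_k\le\varepsilon$ is reached after at most*

$$N_0+222\sqrt{n\ln(1/\varepsilon)}$$

*projections onto $C$. As $\varepsilon\to0$, this takes $O(\ln\ln(1/\varepsilon))$ evaluations of $F$ and of the matrices $G_k$.*

*Proof* There are arbitrarily large $k$ with $f_k\le\Delta_k$. Indeed, this inequality holds after each success of Step 2. If there are only finitely many successes, then $\Delta_k$ is eventually constant while $f_k\to0$.

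Take such an index $k_0$, so large that Lemma 4.2 applies and $2f_k^{1+\nu}\le f_k^{1.44}\le f_k/2$ for all $k\ge k_0$. Then (3.5) holds at $k_0$, and $f_{k_0+1}\le\Delta_{k_0+1}$. By induction,

$$x^{k+1}=\bar x^k,\qquad f_{k+1}\le2f_k^{1+\nu}\le f_k^{1.44}\qquad\forall\,k\ge k_0.$$

By (1.2) and the local Lipschitz continuity of $F$, the quantities $f_k$ and $\operatorname{dist}(x^k,S)$ are eventually within constant factors of each other. This proves the assertions on the order and on the evaluations.

From $k_0$ on, the numbers $\sqrt{\ln(1/f_k)}$ grow at least by the factor $1.2$ at each iteration. By Lemma 4.2, the iterations $k\ge k_0$ with $f_k>\varepsilon$ use at most

$$37\sqrt{n\ln(1/\varepsilon)}\sum_{j\ge0}1.2^{-j}=222\sqrt{n\ln(1/\varepsilon)}$$

projections. Let $N_0$ be the number of projections made before iteration $k_0$. □

## 5 Optimality of the convergence rate

In this section, a *method* knows $F$ and $x^0$ and may use random bits and unlimited computation. It obtains information on $C$ only through line queries. Its proposed solution after $N$ queries is denoted by $\hat x^N$. By Lemma 2.3, this model includes the algorithms of [14,15] as well as Algorithm 3.1.

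*Example 5.1* Let $n\ge5$ and $d=\lfloor(n-3)/2\rfloor$, so that $n/6\le d\le n/2$. Write $x=(s,y,t)\in R^2\times R^{n-3}\times R$, and take

$$F(s,y,t)=(0,y,t),\qquad x^0=(0,0,1).$$

The mapping $F$ is linear and monotone and has norm one. Fix $a\in[0,1]$ and $0<q\le10^{-4}/d$. With $\rho_0=1$, define for $k\ge0$

$$\beta_k=\frac{32^{-\lfloor k/d\rfloor}}d,\qquad g_k=\frac{32^{-1-k/d}}d,\qquad a_k=a+g_k,$$

$$\rho_{k+1}=q\Big(\frac{g_k}{a_k}\Big)^2\rho_k,\qquad\delta_k=\frac{g_k\rho_k}{2d},\qquad\omega_k=\frac{\delta_k}{8a_k}.$$

When $k$ increases by one, each of $\rho_k,\delta_k,\omega_k$ is multiplied by at most $q$. Also,

$$32g_k\le\beta_k\le1024g_k,\qquad g_k-g_{k+1}\ge\frac{31g_k}{32d}, \tag{5.1}$$

where the last inequality follows from the concavity of $1-32^{-z}$ on $[0,1]$.

Let $v_0=(0,0)$, $v_1=(1,0)$ and $v_2=(0,1)$. To every finite word $\pi$ over $\{0,1,2\}$ we attach a point $c_\pi\in R^2$ and a box $B_\pi\subset R^{n-3}$. For the empty word, the point is $0$. The box is the product of $d$ squares $[0,1/d]^2$, with an additional factor $\{0\}$ if $n$ is even.

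If $\pi$ has length $k$, square number $1+(k\bmod d)$ of $B_\pi$ has the form $o+[0,\beta_k]^2$. For $i=0,1,2$, obtain $B_{\pi i}$ by replacing this square with

$$o+\tfrac12\beta_kv_i+[0,\beta_k/32]^2,$$

and put $c_{\pi i}=c_\pi+\omega_kv_i$. The boxes are nested, and all sides of $B_\pi$ have length at most $\beta_k$. For every extension $\pi'$ of $\pi$,

$$\|c_{\pi'}-c_\pi\|_1\le2\omega_k=\frac{\delta_k}{4a_k}. \tag{5.2}$$

For $\pi$ of length $k$, define the convex function

$$\psi_\pi(s,y)=a_k\|s-c_\pi\|_1+g_k\|y\|_1+\max_{w\in B_\pi}\langle w,y\rangle-\delta_k.$$

For a finite or infinite word $\sigma$, define the closed convex set

$$C_\sigma=\{(s,y,t)\mid t\ge\psi_\pi(s,y)\text{ for all finite prefixes }\pi\text{ of }\sigma\},$$

where a finite word counts as a prefix of itself. For an infinite word $\sigma$, let $c_\sigma$ be the limit of $c_\pi$ along its prefixes, and put $x_\sigma=(c_\sigma,0,0)$.

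We first verify the error bound.

**Lemma 5.1** *For every infinite word $\sigma$, the set $C_\sigma$ contains $x^0$, and $x_\sigma$ is the only zero of $F$ in $C_\sigma$. For $x=(s,y,t)\in C_\sigma$,*

$$\|s-c_\sigma\|\le\frac{\sqrt3}{a_k}\|F(x)\|+10\omega_k\qquad\forall\,k\ge0. \tag{5.3}$$

*If $a>0$, then $\|x-x_\sigma\|\le(2/a)\|F(x)\|$ on $C_\sigma$.*

*Proof* Let $\pi$ be the prefix of length $k$. By (5.2), $\psi_\pi(0,0)\le\delta_0/4<1$ and $\psi_\pi(c_\sigma,0)<0$. So $x^0,x_\sigma\in C_\sigma$.

The boxes along $\sigma$ have a common point $w^*$, and $\|w^*\|^2\le2$. For $x\in C_\sigma$, (5.2) gives

$$a_k\|s-c_\sigma\|_1-\tfrac54\delta_k\le t-\langle w^*,y\rangle\le\sqrt3\,\|F(x)\|.$$

This proves (5.3). The remaining claims follow by letting $k\to\infty$ and noting that $1+3/a^2\le4/a^2$ for $a\in(0,1]$. □

The next two lemmas show that a query reveals little about $\sigma$. For $\pi$ of length $k$, let $U_\pi$ be the set of all points

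$$(c_\pi,0,0)+e+\lambda(h,w,-1) \tag{5.4}$$

with $\|e\|_\infty\le3\rho_k$, $\lambda\ge0$, $\|h\|_\infty\le a_k$ and $w\in B_\pi+[-g_k,g_k]^{n-3}$.

**Lemma 5.2** *If $\pi$ is a finite prefix of $\sigma$ and $z\notin U_\pi$, then $P_{C_\sigma}[z]=P_{C_\pi}[z]$.*

*Proof* Let $k$ be the length of $\pi$, and let $p=(s,y,t)=P_{C_\pi}[z]$. Since $C_\sigma\subseteq C_\pi$, it suffices to show that $p\notin C_\sigma$ implies $z\in U_\pi$. Put $D=\|s-c_\pi\|_1+\|y\|_1$. All functions below are evaluated at $(s,y)$.

If $p\notin C_\sigma$, then $t<\psi_{\pi'}$ for some proper extension $\pi'$ of $\pi$. By (5.2),

$$\psi_\pi\le t<\psi_{\pi'}\le\psi_\pi+\tfrac54\delta_k-(g_k-g_{k+1})D.$$

Together with (5.1), this gives $D<\rho_k$. As $|\psi_\pi+\delta_k|\le2D$ and $\delta_k\le\rho_k$, it also gives $|t|\le3\rho_k$. Thus $\|p-(c_\pi,0,0)\|_\infty\le3\rho_k$.

Now let $\pi''$ be a prefix of $\pi$ of length $j<k$. From (5.1), (5.2) and $g_j\rho_k\le2dq\delta_j$, we obtain

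$$\psi_{\pi''}-\psi_\pi\le(g_j+\beta_j)D-\tfrac34\delta_j+\delta_k\le\big(2050dq+q-\tfrac34\big)\delta_j<0.$$

So $C_\pi$ coincides near $p$ with the epigraph of $\psi_\pi$, and $z-p$ is normal to this epigraph at $p$. Hence $z-p=\lambda(h,w,-1)$ for some $\lambda\ge0$ and some subgradient $(h,w)$ of $\psi_\pi$. Every such subgradient satisfies the restrictions in (5.4), and therefore $z\in U_\pi$. □

**Lemma 5.3** *No line meets all three sets $U_{\pi0}$, $U_{\pi1}$, $U_{\pi2}$.*

*Proof* Let $k$ be the length of $\pi$, and write $\rho=\rho_{k+1}$. Suppose that the points

$$z_i=(c_{\pi i},0,0)+e_i+\lambda_i(h_i,w_i,-1)\in U_{\pi i},\qquad i=0,1,2,$$

are collinear. Then $\sum\mu_iz_i=0$ for some numbers with $\sum\mu_i=0$ and $\max\{|\mu_1|,|\mu_2|\}=1$. Since $\sum|\mu_i|\le4$, we have $\|\sum\mu_ie_i\|_\infty\le12\rho$.

Put $\xi_i=\mu_i\lambda_i$, $X=\sum|\xi_i|$ and $M=\max\{|\xi_1|,|\xi_2|\}$. The last coordinate of $\sum\mu_iz_i=0$ gives $|\sum\xi_i|\le12\rho$, and so

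$$X\le12\rho+4M.$$

In the two coordinates of the replaced square, $w_i$ differs from $o+\frac12\beta_kv_i$ by at most $\beta_k/32+g_{k+1}\le\beta_k/16$. Since $\|o\|_\infty\le1$, these coordinates give

$$\tfrac12\beta_kM\le24\rho+\tfrac1{16}\beta_kX.$$

Combining the last two inequalities, we get $X\le408\rho/\beta_k\le13\rho/g_k$.

Finally, $\sum\mu_ic_{\pi i}=\omega_k(\mu_1,\mu_2)$. The first two coordinates therefore give

$$\omega_k\le12\rho+a_kX\le\frac{25a_k\rho}{g_k}=400dq\,\omega_k<\omega_k,$$

a contradiction. □

We are now ready for the lower bound.

**Theorem 5.1** *Let $n\ge5$, and let $F$ and $x^0$ be as in Example 5.1. In each case below there is a random closed convex set $C\ni x^0$, for which (1.1) has a unique solution $x^*$, with the stated properties.*

(1) *Given $\kappa\ge2$, we have $\|x-x^*\|\le\kappa\|F(x)\|$ on $C$. For every method and every $N\ge1$, with probability at least $1-2^{-N}$,*

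$$\|\hat x^N-x^*\|>\exp\Big(-c_1N\big[\ln n+(167N/n-\ln\kappa)_+\big]\Big), \tag{5.5}$$

*where $c_1$ is an absolute constant.*

(2) *Given $\gamma\in(0,1)$, we have $\|x-x^*\|\le1000n\|F(x)\|^\gamma$ for all $x\in C$ with $\|F(x)\|\le1$. For every method and every $N\ge1$, we have $\|\hat x^N-x^*\|>e^{-c_2N}$ with probability at least $1-2^{-N}$, where $c_2$ depends only on $n$ and $\gamma$.*

*Proof* Let $C=C_\sigma$, where the letters of the infinite word $\sigma$ are independent and uniform. We first show that, for all admissible $a$ and $q$,

$$\Pr\big(\|\hat x^N-x_\sigma\|\le\omega_{8N}\big)\le2^{-N}. \tag{5.6}$$

By conditioning on its random bits, we may assume that the method is deterministic. Whenever it queries a line, reveal further letters of $\sigma$ one at a time until the revealed prefix $\pi$ is such that $U_\pi$ misses the line. By Lemma 5.2, the answer is then determined by $\pi$.

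By Lemma 5.3, each new letter ends this process with conditional probability at least $1/3$. Hence the total number $J$ of letters revealed during $N$ queries satisfies

$$\mathbb E\,(4/3)^J\le\Big(\sum_{j\ge1}\tfrac13\big(\tfrac23\big)^{j-1}\big(\tfrac43\big)^j\Big)^N=4^N.$$

The point $\hat x^N$ is determined by the revealed prefix, and the remaining letters are still independent and uniform.

Put $K=8N$. If two words first differ in position $k+1\le K$, then by (5.2) their solutions are at distance at least $\omega_k-4\omega_{k+1}>2\omega_K$. So, given $\hat x^N$, the event in (5.6) prescribes the first $K$ letters of $\sigma$. Its probability is at most

$$\mathbb E\min\{1,3^{J-K}\}\le\mathbb E\,(4/3)^{J-K}\le\big(4\cdot(3/4)^8\big)^N\le2^{-N}.$$

For (1), take $a=2/\kappa$ and $q=10^{-4}/d$. Lemma 5.1 gives the error bound. For $k\le K$, using $d\ge n/6$,

$$\ln\frac{a_k}{g_k}=\ln\Big(1+\frac{64d\cdot32^{k/d}}\kappa\Big)\le\ln(65d)+(167N/n-\ln\kappa)_+.$$

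Inserting this into the identity

$$\ln\frac1{\omega_K}=\ln(16d)+K\ln\frac1q+\ln\frac{a_K}{g_K}+2\sum_{k<K}\ln\frac{a_k}{g_k}$$

and using (5.6), we obtain (5.5).

For (2), take $a=0$ and $q=\min\{10^{-4}/d,\,32^{-1/(1-\gamma)}\}$. Then $\omega_k=q^k/(16d)$, so (5.6) gives the bound on $\hat x^N$. To check the error bound, let $x\in C$ and $0<r=\|F(x)\|\le1$. Choose $k\ge1$ with $q^k<r\le q^{k-1}$. Then $32^{k-1}\le r^{\gamma-1}$, whence $1/a_k\le1024d\,r^{\gamma-1}$. By (5.3),

$$\|x-x_\sigma\|\le1024\sqrt3\,d\,r^\gamma+2r\le1000n\,r^\gamma.$$

The case $r=0$ is covered by Lemma 5.1. □

*Remark 5.1* By the Borel–Cantelli lemma and Fubini's theorem, every method has a single problem with $\kappa=2$ on which, almost surely,

$$\|\hat x^N-x^*\|>\exp(-168c_1N^2/n)\quad\text{for all large }N.$$

Thus the leading term in Theorem 4.2 is optimal up to an absolute factor, even though $N_0$ may depend on the problem. In particular, no method with boundedly many projections per iteration has order greater than one on all problems satisfying (1.2). So the order $3/2$ of [14] cannot be extended to the constrained error bound. In the same way, part (2) excludes a general guarantee of superlinear convergence under any Hölderian error bound with $\gamma<1$.

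We conclude by combining the two bounds.

**Corollary 5.1** *Let $n\ge5$, $\kappa\ge2$ and $E:=\ln(1/\varepsilon)\ge n\ln n\,\ln(n\kappa)$. Consider the solvable problems (1.1) with a monotone $F(x)=Ax-b$, $\|A\|\le1$, a given $x^0\in C$ with $\|F(x^0)\|\le1$, and (1.2) valid on all of $C$. Let $N$ be the least positive integer such that some method, on each of these problems, finds $x\in C$ with $\|F(x)\|\le\varepsilon$ in $N$ queries with probability greater than $1/2$. Then, with absolute constants,*

$$N=\Theta\big(\sqrt{n\ln(1/\varepsilon)}+n\ln\kappa\big).$$

*The upper bound is attained deterministically with ordinary projections onto $C$.*

*Proof* Since $n\ln(24n)\le3n\ln n\le3\sqrt{nE}$, the upper bound follows from Theorem 4.1.

On the problems of Theorem 5.1(1), a successful output lies within $\kappa\varepsilon\le e^{-E/2}$ of $x^*$. Since (5.5) holds with probability at least $1/2$, we must have

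$$E/2<c_1N\ln n+c_1N(167N/n-\ln\kappa)_+.$$

One of the two terms on the right exceeds $E/4$. If it is the first, then

$$4c_1N>E/\ln n\ge\max\{\sqrt{nE},\,n\ln\kappa\}.$$

If it is the second, then $167N>n\ln\kappa$ and $668c_1N^2>nE$. In both cases the lower bound follows. □
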